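# PCA of Probability Measures: Eigenvalue Decay and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA of $n$ probability measures on $\mathbb R^d$, each known through $m$ samples, is often carried out by computing the linearized optimal transport embedding of each measure and diagonalizing the sample covariance. For bi-Lipschitz transport maps, the known error bound is $n^{-1/2}+m^{-1/d}$. We show that decay of the covariance eigenvalues $\lambda_p$ removes the curse of dimensionality in $m$, provided that there are enough measures and that they are embedded jointly. For $d\ge3$, we construct an estimator which recovers the $n$ embeddings with mean squared error at most a constant times
$$\min_{k\ge1}\Big\{\sum_{p>k}\lambda_p+\frac{k^{1-2/d}}{m}+\Big(\frac{k}{nm}\Big)^{2/d}\Big\}.$$
It uses no information on the eigenvalues or eigenfunctions, and it is minimax optimal up to a constant for all $n$, all $m$ and every decay profile. Under polynomial or exponential decay, with $n$ at most polynomial in $m$, its covariance error and its PCA excess risk under an eigengap are minimax optimal up to logarithms. In contrast, the sample covariance of separately computed embeddings has error at least $m^{-1/d}/\log m$, even for covariances of rank one.

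## 1. Introduction

This paper concerns the number of samples needed for Principal Component Analysis (PCA) of probability measures on $\mathbb R^d$. We work with the Linearized Optimal Transport (LOT) embedding (Wang et al., 2013). It represents a measure $\mu$ by $\Phi(\mu)=T_\mu-\mathrm{Id}$, where $T_\mu$ is the optimal transport map from a reference measure $\rho$ to $\mu$. When $\mu$ is random, its modes of variation are the eigenfunctions of
$$\Sigma=\mathbb E\big[(T_\mu-\mathbb ET_\mu)\otimes(T_\mu-\mathbb ET_\mu)\big].$$

Let $\mu_1,\dots,\mu_n$ be independent copies of $\mu$, and write $T_i=T_{\mu_i}$. Given these measures, we observe independent points $X_{i,l}\sim\mu_i$ for $1\le i\le n$ and $1\le l\le m$. An estimator of $\Sigma$ is assessed in Hilbert–Schmidt (HS) norm. An estimated orthogonal projector $\hat P$ of rank $q$ is assessed by its excess reconstruction error,
$$\mathcal E_q^{\rm PCA}(\hat P)=\mathbb E\langle\Sigma,P_{\le q}-\hat P\rangle_{\rm HS},$$
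where $P_{\le q}$ projects onto $q$ leading eigenfunctions of $\Sigma$.

Gachon, Bigot and Cazelles (2026) analyzed the plug-in method, which replaces each $\mu_i$ by its empirical measure. For bi-Lipschitz maps and $d\ge5$, they bound the covariance error by $n^{-1/2}+m^{-1/d}$, and they prove that the first term is necessary. The parametric rate is thus guaranteed only in the dense regime $m\gtrsim n^{d/2}$. They also consider polynomially and exponentially decaying eigenvalues, but the decay enters only the term in $n$. The term in $m$ remains the error for a single transport map.

PCA is useful precisely when the eigenvalues decay. The $n$ maps then lie near a common subspace of low dimension, so the samples of one measure carry information about the others. We determine how much information they carry.

### 1.1. Contributions

(i) We construct a joint estimator of $T_1,\dots,T_n$ and prove the oracle inequality displayed in the abstract (Theorem 3.1). It holds for any fixed family of measures with bi-Lipschitz maps. The supports may differ, and there is no logarithmic factor.

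(ii) We prove a matching lower bound for every $n$, every $m$ and every decay profile (Theorem 3.2).

(iii) We obtain the minimax rates of the covariance error and of the excess risk, up to logarithms, in both the sparse and dense regimes (Theorem 3.3). If $\lambda_p\lesssim p^{-\alpha}$ with $\alpha>1$, the term $m^{-1/d}$ is replaced by its minimum with
$$m^{-\frac{\alpha-1}{2\alpha-4/d}}+(nm)^{-\frac{\alpha-1}{d(\alpha-1)+2}}.$$
The first exponent exceeds $(\alpha-1)/(2\alpha)$ in every dimension. The curse of dimensionality affects only the total sample size $nm$.

(iv) We show that the sample covariance of separately computed embeddings cannot achieve this gain (Theorem 3.4). In particular, plug-in PCA is suboptimal by a power of $m$.

### 1.2. Related works

The estimation of one transport map is studied by Hütter and Rigollet (2021) and Manole et al. (2024). Faster rates hold when the map is smoother, or belongs to a known class of low complexity (Divol et al., 2025). Werenski et al. (2025) fit a measure with a known dictionary of maps, and Mallery et al. (2026) give generalization bounds for learning a dictionary from embedded measures. In our problem the subspace is unknown, and it must be learned from point clouds too small to be embedded accurately one at a time.

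For measures on the line, Peng et al. (2026) address sparse sampling of barycenters. Bourarach et al. (2026) find the exact minimax rates for the mean and covariance of quantile functions, over unrestricted and Hölder classes. Pooling subjects to predict individual scores is classical in functional PCA (Yao et al., 2005), where the curves are observed directly at a few points. Here no pair $(u,T_i(u))$ is ever observed.

Our estimator combines several existing ideas: Sobolev gradient steps on the dual transport problem (Jacobs and Léger, 2020), curvature constraints on potentials (Paty et al., 2020), singular value thresholding (Cai et al., 2010; Koltchinskii et al., 2011), and fresh samples at each iteration (as in Jain et al., 2013). The covariance lower bounds use moment matching (Lepski et al., 1999; see Niles-Weed and Rigollet, 2022, in optimal transport). Passing from a mean to a covariance by correlating two parts of the map is a device also used by Bourarach et al. (2026).

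### 1.3. Notation

Throughout, $d\ge3$, $\Omega=[0,1]^d$, and $\rho$ is uniform on $\Omega$. The space $\mathcal H=L^2(\rho;\mathbb R^d)$ has norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Eigenvalues $\lambda_p(\cdot)$ are listed in decreasing order. The mean $\mathbb ET_\mu$ is unknown, so sample covariances are centered at the sample mean; they are normalized by $1/n$. That of $T_1,\dots,T_n$ is denoted $\Sigma^n$.

We identify $\mathbf v=(v_1,\dots,v_n)\in\mathcal H^n$ with the operator $x\mapsto n^{-1/2}\sum_ix_iv_i$ from $\mathbb R^n$ to $\mathcal H$. Thus $\|\mathbf v\|_{\rm HS}^2=\frac1n\sum_i\|v_i\|^2$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d$ and on the number $\kappa$ below.

## 2. Background

### 2.1. Classes of random measures

Fix $\kappa>1$. Let $\mathcal T$ be the set of maps $T=\nabla\varphi$, with $\varphi\in C^{1,1}(\Omega)$, such that
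$$\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I\ \text{ a.e.},\qquad\sup_\Omega|T|\le\kappa\sqrt d.$$
It is a closed convex subset of $\mathcal H$. Each $T\in\mathcal T$ is the optimal map from $\rho$ to $T_\#\rho$, and $T_\#\rho$ has density at most $\kappa^d$. These curvature bounds are the ones behind the rate $m^{-1/d}$ in Gachon et al. (2026).

**Definition 2.1.** A *profile* is a nonincreasing sequence $t=(t_k)_{k\ge1}$ of nonnegative numbers. The class $\mathcal D(t)$ consists of the random measures such that $T_\mu\in\mathcal T$ almost surely and
$$\sum_{p>k}\lambda_p(\Sigma)\le t_k\qquad\text{for all }k\ge1.$$
The subclass $\mathcal D_{q,\gamma}(t)$ also requires $\lambda_q(\Sigma)-\lambda_{q+1}(\Sigma)\ge\gamma$.

Our rates are expressed through
$$\psi(k)=\frac{k^{1-2/d}}m+\Big(\frac k{nm}\Big)^{2/d},\qquad\varepsilon_{n,m}^2(t)=m^{-2/d}\wedge\min_{k\ge1}\{t_k+\psi(k)\}.\tag{1}$$
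The first term of $\psi(k)$ is the cost of estimating $k$ scores from $m$ points. The second is the cost of learning $k$ directions from $nm/k$ points each.

### 2.2. Multiscale decomposition and thresholding

Let $\Pi_j$ average a vector field over the dyadic cubes of side $2^{-j}$. Put $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$. These are orthogonal projectors onto mutually orthogonal spaces $\mathcal H_j$, with $\dim\mathcal H_j\asymp2^{jd}$. Since maps in $\mathcal T$ are Lipschitz,
$$\|T-\Pi_jT\|\lesssim2^{-j}\qquad(T\in\mathcal T).\tag{2}$$

For $w\in\mathcal H$, let $\mathcal Kw$ be the mean-zero function $g\in H^1(\Omega)$ minimizing $\|\nabla g-w\|$. The operator $\mathcal K$ is linear, $\|\nabla\mathcal Kw\|\le\|w\|$, and $\mathcal K\nabla g=g$ when $g$ has mean zero. For $w\in\mathcal H_j$, the function $\mathcal Kw$ is continuous (Lemma A.2).

Soft thresholding $\mathcal S_\tau$ replaces each singular value $s$ of a matrix by $(s-\tau)_+$. It is the proximal map of $\tau$ times the nuclear norm (Cai et al., 2010), hence it is 1-Lipschitz in HS norm.

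## 3. Theoretical results

### 3.1. Joint estimation of the embeddings

Let $T'=\nabla\varphi'\in\mathcal T$ be a current guess, and let $y$ be an observation. We pull $y$ back to the cube by setting
$$S=\operatorname*{argmin}_{x\in\Omega}\{\varphi'(x)-\langle x,y\rangle\},\qquad R=y-T'(S),\qquad Z_\ell=S-\ell aR\quad(\ell=1,2),$$
where $a=(24\kappa^3\sqrt d)^{-1}$. The residual $R$ belongs to the outer normal cone of $\Omega$ at $S$, and $2a|R|\le1$. Hence $Z_1,Z_2\in\Omega$.

Let $J$ be the largest integer with $2^{Jd}\le nm$. Define $\xi(T',y)\in\Pi_J\mathcal H$ by
$$\langle\xi(T',y),w\rangle=3\,\mathcal Kw(Z_1)-2\,\mathcal Kw(Z_2),\qquad w\in\Pi_J\mathcal H.\tag{3}$$
When $y\in T'(\Omega)$, we have $R=0$, and $\xi$ is a stochastic $H^1$ descent direction for the semi-dual problem. Otherwise, the weights $3$ and $-2$ implement the reflection of Hestenes (1941). This is what allows unknown supports.

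Let $\eta>0$, $\beta\in(0,1)$ and $C_0$ be the constants of Lemmas A.1 and A.3; they depend only on $d$ and $\kappa$. Let $r_*$ be the smallest integer with $\beta^{r_*}\le m^{-1/2}$. From each sample, take disjoint batches of sizes
$$b_r=\lfloor(1-\beta)\beta^{r_*-r}m\rfloor,\qquad1\le r\le r_*.$$

**The estimator.** Start from $T_i^{(0)}=\mathrm{Id}$. For $r=1,\dots,r_*$, perform three steps.

1. *Gradient step.* For each $i$, set
$$Y_i=T_i^{(r-1)}+\frac\eta{b_r}\sum_{l\in\text{batch }r}\xi(T_i^{(r-1)},X_{i,l}).$$
2. *PCA at each scale.* Set
$$\mathbf B=\sum_{j=0}^J\mathcal S_{\tau_j}(D_j\mathbf Y),\qquad\tau_j=C_02^{-j}\sqrt{\frac{n+2^{jd}}{nb_r}}.$$
3. *Projection.* Let $T_i^{(r)}$ be the point of $\mathcal T$ nearest to $B_i$ in $\mathcal H$.

The output is $\hat T_i=T_i^{(r_*)}$. Two conventions cover extreme sample sizes. If $m<(1-\beta)^{-2}$, we output $\mathrm{Id}$. If $n>2m^d$, we run the procedure separately on groups of between $m^d$ and $2m^d$ measures.

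**Theorem 3.1.** *For all $n,m\ge1$ and all fixed $T_1,\dots,T_n\in\mathcal T$,*
$$\mathbb E\,\frac1n\sum_{i=1}^n\|\hat T_i-T_i\|^2\lesssim m^{-2/d}\wedge\min_{k\ge1}\Big\{\sum_{p>k}\lambda_p(\Sigma^n)+\psi(k)\Big\}.$$

*Sketch of proof.* The expected gradient step contracts towards the true maps, and the other two steps are nonexpansive. Each round therefore multiplies the error by $\beta$ and adds the error of a matrix denoising problem whose signal is the true family $\mathbf T$. The iterates themselves need not have low rank. At scale $j$, the operator $\mathcal K$ damps the noise by $2^{-j}$, and summing over scales gives $\psi(k)$. See Appendix A. ∎

**Theorem 3.2.** *For all $n,m\ge1$ and every profile $t$,*
$$\inf_{\tilde T_1,\dots,\tilde T_n}\ \sup_{\mu\in\mathcal D(t)}\mathbb E\,\frac1n\sum_{i=1}^n\|\tilde T_i-T_i\|^2\asymp\varepsilon_{n,m}^2(t),$$
*where the infimum is over all estimators based on the $nm$ observations. The constants do not depend on $t$, and $\hat T_1,\dots,\hat T_n$ attain this rate for all profiles simultaneously.*

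*Sketch of proof.* We perturb the identity radially in disjoint balls. Independent perturbations for each measure give the first term of $\psi$. A population with $k$ types, each perturbed at a finer scale, gives the second. See Appendix B. ∎

### 3.2. Covariance error and PCA excess risk

Let $\hat\Sigma$ be the sample covariance of $\hat T_1,\dots,\hat T_n$, and let $\hat P_{\le q}$ be a leading projector of rank $q$ for it.

**Theorem 3.3.** *Write $\varepsilon=\varepsilon_{n,m}(t)$.*

*(i) For all $n,m,q\ge1$ and all $\mu\in\mathcal D(t)$,*
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}\lesssim n^{-1/2}+\varepsilon,\qquad\mathcal E_q^{\rm PCA}(\hat P_{\le q})\lesssim\min\Big\{\sqrt q\,(n^{-1/2}+\varepsilon),\ \frac{n^{-1}+\varepsilon^2}{\lambda_q(\Sigma)-\lambda_{q+1}(\Sigma)}\Big\}.$$

*(ii) Fix $q\ge1$ and $A\ge1$. There are $c_0,\gamma,m_0>0$, depending only on $d,\kappa,q,A$, with the following property. If $m\ge m_0$, $n\le m^A$, and $t_k\ge e^{-Ak}$ for all $k$, then*
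$$\inf_{\tilde\Sigma}\sup_{\mathcal D_{q,\gamma}(t)}\mathbb E\|\tilde\Sigma-\Sigma\|_{\rm HS}\ge c_0\Big(\frac1{\sqrt n}+\frac\varepsilon{\log m}\Big),\qquad\inf_{\tilde P}\sup_{\mathcal D_{q,\gamma}(t)}\mathcal E_q^{\rm PCA}(\tilde P)\ge c_0\Big(\frac1n+\frac{\varepsilon^2}{\log^2m}\Big).$$

Part (ii) is not a consequence of Theorem 3.2, since individual errors might cancel when averaged over the population. It shows that such cancellation gains at most a logarithm.

*Sketch of proof.* Part (i) follows from Theorem 3.1 by perturbation. For (ii), we give all measures the same fine oscillation. A coarse displacement shifts its phase in the reference coordinates. Two laws for the displacement share about $\log m$ moments but produce opposite phases. See Appendix C. ∎

The next result shows that the measures must be embedded jointly.

**Theorem 3.4.** *Fix $A\ge1$. There are $c_0,\gamma,m_0>0$, depending only on $d,\kappa,A$, such that the following holds for $m\ge m_0$. Let $\tilde T_i=\Psi(X_{i,1},\dots,X_{i,m})$, where $\Psi$ is any measurable $\mathcal H$-valued map with $\|\Psi\|\le A$. Let $\tilde\Sigma$ be the sample covariance of the $\tilde T_i$. Then, for every $n$, on the rank-one class $\mathcal D_{1,\gamma}(0)$,*
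$$\sup_{\mathcal D_{1,\gamma}(0)}\mathbb E\|\tilde\Sigma-\Sigma\|_{\rm HS}\ge\frac{c_0\,m^{-1/d}}{\log m}.$$
*If $\tilde T_i$ is the plug-in map, $d\ge5$ and $n\ge m^{2/d}$, then the leading projector $\tilde P$ of $\tilde\Sigma$ also satisfies*
$$\sup_{\mathcal D_{1,\gamma}(0)}\mathcal E_1^{\rm PCA}(\tilde P)\ge\frac{c_0\,m^{-2/d}}{\log^2m}.$$

The proof is in Appendix D. On the same class, the joint estimator has covariance error $O(n^{-1/2}+m^{-1/2}+(nm)^{-1/d})$, and its excess risk is bounded by the square of this rate.

**Remark 3.5.** Theorem 3.1 also applies to subsampling a fixed dataset. Suppose that $\Sigma^n$ has a gap $\gamma$ after its $q$-th eigenvalue. By (9) and (10) below, the centered rank-$q$ PCA representations of $(\hat T_i)$ and $(T_i)$ differ, in mean square, by at most $C\gamma^{-2}$ times the bound of Theorem 3.1.

### 3.3. Implications of the main theorems

#### 3.3.1. Choice of $m$ for a fixed $n$

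Let $d\ge4$, and let $k_n$ be the first index with $t_{k_n}\le1/n$. By (1), the parametric rate $n^{-1/2}$ holds as soon as
$$m\gtrsim n^{d/2-1}\min(k_n,n).$$
When $k_n\le n$, the plug-in threshold $n^{d/2}$ is therefore divided by $n/k_n$, the number of measures per relevant component.

#### 3.3.2. Eigenvalue decay

**Corollary 3.6.** *For $m\ge2$, the rate $\varepsilon_{n,m}(t)$ is of the order of the minimum of $m^{-1/d}$ and the following quantity, with constants that also depend on the decay parameters.*

| Decay | Profile | Rate |
|---|---|---|
| Polynomial, $\alpha>1$ | $t_k\asymp k^{1-\alpha}$ | $m^{-\frac{\alpha-1}{2\alpha-4/d}}+(nm)^{-\frac{\alpha-1}{d(\alpha-1)+2}}$ |
| Exponential, $\alpha>0$ | $t_k\asymp e^{-\alpha k}$ | $\frac{(\log m)^{1/2-1/d}}{\sqrt m}+\big(\frac{\log m}{nm}\big)^{1/d}$ |
| Fixed finite rank | $t_k=0$ for $k\ge k_0$ | $m^{-1/2}+(nm)^{-1/d}$ |

*Proof.* Since $t_k$ decreases and $\psi(k)$ increases, it suffices to balance them. This gives $k\asymp m^{1/(\alpha-2/d)}\wedge(nm)^{2/(d(\alpha-1)+2)}$, then $k\asymp\log m$, and finally $k\asymp1$. ∎

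Theorem 3.3(ii) covers the first two rows. Under exponential decay, and ignoring logarithms, a covariance error $\delta$ is achieved when
$$n\gtrsim\delta^{-2},\qquad m\gtrsim\delta^{-2},\qquad nm\gtrsim\delta^{-d}.$$
For $d\ge4$, PCA of the whole population thus needs no more points in total than the estimation of one transport map. Separate embedding needs $m\gtrsim\delta^{-d}$, and hence $\delta^{-d-2}$ points in total.

## 4. Conclusion

The number of samples per measure needed for LOT-based PCA is governed by the spectrum of the covariance operator. The optimal rate is attained by performing PCA inside the computation of the transport maps. Our results assume a uniform reference measure on the cube and a known curvature bound. They are statistical: the convex projection is treated as exact, and we have not studied its numerical cost. The rate for the embeddings is sharp up to constants, while a logarithmic gap remains for the covariance error and the excess risk.

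## Appendix A. Proof of Theorem 3.1

The proof uses four lemmas, established in Sections A.2 to A.5.

**Lemma A.1 (Contraction).** *There are $\eta>0$ and $\beta\in(0,1)$, depending only on $d,\kappa$, with the following property. Let $T,T'\in\mathcal T$ and $y\sim T_\#\rho$. Then $Z_1$ and $Z_2$ have densities $\lesssim1$, and there is $\Xi\in\mathcal H$ such that*
$$\mathbb E\,\xi(T',y)=\Pi_J\Xi,\qquad\|T'+\eta\Xi-T\|\le\beta\|T'-T\|.$$

**Lemma A.2 (Smoothing).** *For $w\in\mathcal H_j$, the function $\mathcal Kw$ is continuous, and*
$$\|\mathcal Kw\|_{L^2}\lesssim2^{-j}\|w\|,\qquad\|\mathcal Kw\|_\infty\lesssim2^{j(d/2-1)}\|w\|.$$

**Lemma A.3 (Noise).** *Suppose that $n\le2m^d$. In any round, condition on the earlier batches and put $\mathbf N_j=D_j(\mathbf Y-\mathbb E\mathbf Y)$. If $C_0=C_0(d,\kappa)$ is large enough, then $\mathbb E\|\mathcal S_{\tau_j}(\mathbf N_j)\|_{\rm HS}^2\le4\tau_j^2$ for all $j\le J$.*

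**Lemma A.4 (Thresholding).** *For matrices $\mathbf M,\mathbf A,\mathbf N$ of the same size,*
$$\|\mathcal S_\tau(\mathbf M+\mathbf N)-\mathbf M\|_{\rm HS}\le2\|\mathbf M-\mathbf A\|_{\rm HS}+2\tau\sqrt{2\operatorname{rank}\mathbf A}+\|\mathcal S_\tau(\mathbf N)\|_{\rm HS}.$$

### A.1. Proof of the theorem from the lemmas

The right-hand side of the theorem is at least $1/m$, and the loss is bounded. We may therefore assume that $m\ge(1-\beta)^{-2}$ and consider only $k\le nm$. The batch sizes then satisfy
$$\sum_rb_r\le m,\qquad b_r\gtrsim\sqrt m,\qquad m/b_r\lesssim\beta^{-(r_*-r)}.$$

Suppose first that $n\le2m^d$. We show that for every deterministic $\mathbf A\in\mathcal H^n$ of rank at most $k+1$,
$$\mathbb E\|\hat{\mathbf T}-\mathbf T\|_{\rm HS}^2\lesssim\mathcal O:=\|\mathbf T-\mathbf A\|_{\rm HS}^2+\psi(k).\tag{4}$$

Fix a round $r$ and condition on the earlier batches. By Lemma A.1, there is $\mathbf z\in\mathcal H^n$ such that
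$$D_j\mathbf Y=D_j\mathbf T+D_j\mathbf z+\mathbf N_j\quad(j\le J),\qquad\|\mathbf z\|_{\rm HS}\le\beta\|\mathbf T^{(r-1)}-\mathbf T\|_{\rm HS}.$$
Put $\mathbf B^\circ=\sum_{j\le J}\mathcal S_{\tau_j}(D_j\mathbf T+\mathbf N_j)$. Thresholding is 1-Lipschitz, and the $j$-th summands of $\mathbf B$ and $\mathbf B^\circ$ have range in $\mathcal H_j$. Hence $\|\mathbf B-\mathbf B^\circ\|_{\rm HS}\le\|\mathbf z\|_{\rm HS}$. The projection onto $\mathcal T$ is 1-Lipschitz and fixes each $T_i$, so
$$\|\mathbf T^{(r)}-\mathbf T\|_{\rm HS}\le\beta\|\mathbf T^{(r-1)}-\mathbf T\|_{\rm HS}+\|\mathbf B^\circ-\mathbf T\|_{\rm HS}.\tag{5}$$

Let $J_k\le J$ be the largest integer with $2^{J_kd}\le nm/k$. Apply Lemma A.4 to $D_j\mathbf T$, with comparison matrix $D_j\mathbf A$ for $j\le J_k$ and $0$ for $j>J_k$. By orthogonality and Lemma A.3,
$$\mathbb E\|\mathbf B^\circ-\mathbf T\|_{\rm HS}^2\lesssim\|\mathbf T-\mathbf A\|_{\rm HS}^2+\|\mathbf T-\Pi_{J_k}\mathbf T\|_{\rm HS}^2+\sum_{j\le J_k}\tau_j^2(k\wedge2^{jd})+\sum_{j\le J}\tau_j^2.$$
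The second term is $O((k/nm)^{2/d})$ by (2). Since $d>2$, summing geometric series gives
$$\frac{b_r}m\sum_{j\le J_k}\tau_j^2(k\wedge2^{jd})\lesssim\frac1m\sum_{j\ge0}4^{-j}(k\wedge2^{jd})+\frac k{nm}\sum_{j\le J_k}2^{j(d-2)}\lesssim\psi(k).$$
The sum $\sum_{j\le J}\tau_j^2$ is the case $k=1$ of this estimate. Thus $\mathbb E\|\mathbf B^\circ-\mathbf T\|_{\rm HS}^2\lesssim\beta^{-(r_*-r)}\mathcal O$.

Taking $L^2$ norms in (5) and iterating, we obtain
$$\big(\mathbb E\|\hat{\mathbf T}-\mathbf T\|_{\rm HS}^2\big)^{1/2}\lesssim\beta^{r_*}+\sum_{r\le r_*}\beta^{(r_*-r)/2}\sqrt{\mathcal O}\lesssim m^{-1/2}+\sqrt{\mathcal O}.$$
This proves (4), since $\mathcal O\ge1/m$.

Let $A_i$ be the sample mean of the maps plus the first $k$ principal components of $T_i$. Then $\|\mathbf T-\mathbf A\|_{\rm HS}^2=\sum_{p>k}\lambda_p(\Sigma^n)$, which gives the oracle bound. For the bound $m^{-2/d}$, take $\mathbf A=\mathbf T$ and $k=n$ if $n\le m$. If $n>m$, take $\mathbf A=\Pi_j\mathbf T$ and $k=m$, with $j$ maximal such that $d2^{jd}\le m$, and use (2). The case $m<d$ is trivial.

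Finally, let $n>2m^d$. The bound $m^{-2/d}$ holds in each group, and it implies the oracle bound for $k>m$. For $k\le m$, a group of size $n'\ge m^d$ satisfies $(k/n'm)^{2/d}\le m^{-2}\le\psi(k)$. Apply (4) in each group to the restriction of $\mathbf A$, and average with weights $n'/n$. ∎

### A.2. Proof of Lemma A.1

Write $T=\nabla\varphi$, $T'=\nabla\varphi'$ and $v=T'-T$. Normalize $\Delta=\varphi'-\varphi$ to have mean zero, so that $\mathcal Kv=\Delta$. Let $y=T(u)$ with $u\sim\rho$.

*Densities.* Partition the values of $y$ according to the face of $\Omega$ whose relative interior contains $S$. There are $3^d$ faces, counting $\Omega$ itself. On each part, $R$ is orthogonal to the face. Hence $S$ is the orthogonal projection of $Z_\ell$ onto the affine hull of the face, and $R=(S-Z_\ell)/(\ell a)$.

On this part, $y=T'(S)+R$ is therefore a $(\kappa+1/a)$-Lipschitz function of $Z_\ell$. Since $y$ has density at most $\kappa^d$, the density of $Z_\ell$ is at most $3^d\kappa^d(\kappa+1/a)^d$.

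*Displacements.* We have $v(u)=T'(u)-T'(S)-R$ and $\langle R,u-S\rangle\le0$. Strong monotonicity gives $\langle v(u),u-S\rangle\ge\kappa^{-1}|u-S|^2$. Consequently,
$$|u-S|\le\kappa|v(u)|,\qquad|R|\le(1+\kappa^2)|v(u)|,\qquad|v(u)|\le\kappa|u-S|+|R|.\tag{6}$$
In particular, the law $\nu_\ell$ of $Z_\ell$ satisfies $W_2(\nu_\ell,\rho)\lesssim\|v\|$.

*Size of the expected step.* We use the following inequality (Loeper, 2006; Santambrogio, 2015, Section 5.5.2). If two probability measures $\nu,\nu'$ on a convex domain have densities at most $C$, then for every $g\in H^1$,
$$\Big|\int g\,d(\nu-\nu')\Big|\le\sqrt C\,\|\nabla g\|_{L^2}\,W_2(\nu,\nu').$$
Since $\mathcal Kw$ has mean zero, this gives $|\mathbb E\,\mathcal Kw(Z_\ell)|\lesssim\|w\|\,\|v\|$ for every $w\in\mathcal H$. The formula
$$\langle\Xi,w\rangle=\mathbb E[3\mathcal Kw(Z_1)-2\mathcal Kw(Z_2)]$$
thus defines $\Xi\in\mathcal H$ with $\|\Xi\|\le C_1\|v\|$. By (3), $\mathbb E\xi=\Pi_J\Xi$.

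*Direction of the expected step.* Strong convexity gives
$$\varphi'(u)-\varphi'(S)\ge\langle T'(S),u-S\rangle+\tfrac1{2\kappa}|u-S|^2,\qquad\varphi(S)-\varphi(u)\ge\langle y,S-u\rangle+\tfrac1{2\kappa}|u-S|^2.$$
Adding these and using $\langle R,u-S\rangle\le0$, we get $\Delta(S)\le\Delta(u)-\kappa^{-1}|u-S|^2$.

The field $v$ is $\kappa$-Lipschitz, so Taylor's formula at $S$ yields
$$3\Delta(Z_1)-2\Delta(Z_2)\le\Delta(S)+a\langle v(S),R\rangle+6\kappa a^2|R|^2.$$
Moreover $v(S)=T(u)-T(S)-R$, so that $\langle v(S),R\rangle\le\frac{\kappa^2}2|u-S|^2-\frac12|R|^2$. By the choice of $a$ and by (6),
$$3\Delta(Z_1)-2\Delta(Z_2)\le\Delta(u)-\frac1{2\kappa}|u-S|^2-\frac a4|R|^2\le\Delta(u)-c_1|v(u)|^2$$
for some $c_1=c_1(d,\kappa)\in(0,C_1)$. Integrating over $u$ gives $\langle\Xi,v\rangle\le-c_1\|v\|^2$.

With $\eta=c_1/C_1^2$, we conclude that $\|v+\eta\Xi\|^2\le\beta^2\|v\|^2$, where $\beta^2=1-c_1^2/C_1^2$. ∎

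### A.3. Proof of Lemma A.2

Let $g=\mathcal Kw$, so that $\langle\nabla g,\nabla f\rangle=\langle w,\nabla f\rangle$ for all $f\in H^1(\Omega)$. For $j=0$, the $L^2$ bound is Poincaré's inequality.

For $j\ge1$, let $f$ solve $-\operatorname{div}\nabla f=g$ with Neumann conditions. Expansion in cosines gives $\|\nabla^2f\|_{L^2}=\|g\|_{L^2}$. Since $\Pi_{j-1}w=0$, Poincaré's inequality on dyadic cubes yields
$$\|g\|_{L^2}^2=\langle w,\nabla f\rangle=\langle w,\nabla f-\Pi_{j-1}\nabla f\rangle\lesssim2^{-j}\|w\|\,\|g\|_{L^2}.$$

For the uniform bound, reflect $g$ evenly, and $w$ as a vector field, to the torus $\mathbb R^d/(2\mathbb Z)^d$. There $\operatorname{div}\nabla g=\operatorname{div}w$. Thus $g$ is the convolution of $w$ with the gradient of the Green function, which is $O(|x|^{1-d})$. This kernel is integrable and $w$ is bounded, so $g$ is continuous.

Splitting the convolution at $|x|=2^{-j}$ gives
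$$\|g\|_\infty\lesssim2^{-j}\|w\|_\infty+\Big(\int_{|x|>2^{-j}}|x|^{2-2d}dx\Big)^{1/2}\|w\|\lesssim2^{j(d/2-1)}\|w\|,$$
because $\|w\|_\infty\le2^{jd/2}\|w\|$ and $d\ge3$. ∎

### A.4. Proof of Lemma A.3

We use the sharp matrix concentration inequality of Brailovskaya and van Handel (2024, Section 2.3.2), applied to the self-adjoint dilation. Let $\mathbf N$ be a sum of independent centered $p_1\times p_2$ matrices, each of operator norm at most $\varrho$. Set $p=p_1+p_2$ and
$$\sigma^2=\|\mathbb E\mathbf N\mathbf N^*\|_{\rm op}\vee\|\mathbb E\mathbf N^*\mathbf N\|_{\rm op},\qquad\nu^2=\sup_{\|\mathbf M\|_{\rm HS}=1}\mathbb E\langle\mathbf N,\mathbf M\rangle_{\rm HS}^2.$$
Then, for a universal $C$ and every $x\ge0$, with probability at least $1-2pe^{-x}$,
$$\|\mathbf N\|_{\rm op}\le2\sigma+C\big[\sqrt{\sigma\nu}\,(\log p)^{3/4}+\nu\sqrt x+\varrho^{1/3}\sigma^{2/3}x^{2/3}+\varrho x\big].\tag{7}$$

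Lemma A.2 and the density bounds of Lemma A.1 show that each vector $\xi$ in the current batch satisfies
$$\|D_j\xi\|^2\lesssim4^{-j}2^{jd},\qquad\mathbb E\langle\xi,w\rangle^2\lesssim4^{-j}\|w\|^2\quad(w\in\mathcal H_j).$$
Write $b=b_r$. The matrix $\mathbf N_j$ is a sum of $nb$ independent matrices. The one associated with $X_{i,l}$ has $i$-th column $\eta D_j(\xi-\mathbb E\xi)/(b\sqrt n)$, and its other columns vanish. Therefore
$$\|\mathbb E\mathbf N_j\mathbf N_j^*\|_{\rm op}\lesssim\frac{4^{-j}}b,\quad\|\mathbb E\mathbf N_j^*\mathbf N_j\|_{\rm op}\lesssim\frac{4^{-j}2^{jd}}{nb},\quad\nu^2\lesssim\frac{4^{-j}}{nb},\quad\varrho^2\lesssim\frac{4^{-j}2^{jd}}{nb^2}.$$
Here $p\asymp n+2^{jd}$. With $\sigma_j=\tau_j/C_0$, these bounds read $\sigma\lesssim\sigma_j$, $\nu\lesssim\sigma_jp^{-1/2}$ and $\varrho\lesssim\sigma_jb^{-1/2}$.

We have $\log^3p\lesssim p$. Since $p\lesssim m^{d+1}$, we also have $\log^4p\lesssim\sqrt m\lesssim b$. Taking $x=2\log p+z$ in (7), we find that for $C_0$ large enough,
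$$\mathbb P\big(\|\mathbf N_j\|_{\rm op}>\tau_j(1+z)\big)\le2e^{-z}/p\qquad(z\ge0).$$
Hence $\mathbb E\|\mathcal S_{\tau_j}(\mathbf N_j)\|_{\rm HS}^2\le p\,\mathbb E(\|\mathbf N_j\|_{\rm op}-\tau_j)_+^2\le4\tau_j^2$. ∎

### A.5. Proof of Lemma A.4

This is a variant of the oracle inequality of Koltchinskii et al. (2011). The matrix $\mathbf N'=\mathbf N-\mathcal S_\tau(\mathbf N)$ has operator norm at most $\tau$. By Weyl's inequality, $\mathbf A'=\mathcal S_\tau(\mathbf A+\mathbf N')$ has rank at most $\operatorname{rank}\mathbf A$. Also $\|\mathbf A'-\mathbf A\|_{\rm op}\le2\tau$, so $\|\mathbf A'-\mathbf A\|_{\rm HS}\le2\tau\sqrt{2\operatorname{rank}\mathbf A}$. By nonexpansiveness,
$$\|\mathcal S_\tau(\mathbf M+\mathbf N)-\mathbf A'\|_{\rm HS}\le\|\mathbf M-\mathbf A\|_{\rm HS}+\|\mathcal S_\tau(\mathbf N)\|_{\rm HS}.$$
The triangle inequality concludes. ∎

## Appendix B. Proof of Theorem 3.2

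The upper bound follows from Theorem 3.1, because
$$\mathbb E\sum_{p>k}\lambda_p(\Sigma^n)\le\mathbb E\operatorname{Tr}\big((I-P_{\le k})\Sigma^n\big)\le t_k.$$
The construction below serves for all our lower bounds.

### B.1. Radial perturbations

Fix $G\in C_c^\infty((0,1))$ equal to $1$ on $[1/5,4/5]$, and a small $\theta_0=\theta_0(d,\kappa)\le1/5$. For $0\le\theta\le\theta_0$ and $1\le\omega\le\infty$, put
$$F_\theta(s)=s+\theta G(s),\qquad H(s)=s+\theta_0\omega^{-1}G(s)\sin(\omega s),\qquad Q_\theta=H\circ F_\theta^{-1},$$
with $H(s)=s$ when $\omega=\infty$. These are diffeomorphisms of $[0,1]$, equal to the identity on a fixed neighborhood of the endpoints. Moreover $\|Q_\theta'-1\|_\infty\lesssim\theta_0$, and $F_\theta^{-1}(s)=s-\theta$ on $[2/5,3/5]$.

Given $K\ge1$, choose disjoint balls $B_1,\dots,B_K$ in $\Omega\cap\{x_1<1/2\}$, with centers $z_p$ and radius $h\asymp K^{-1/d}$. On $B_p$, write $s=|x-z_p|^d/h^d$; this variable is uniform on $[0,1]$ when $x$ is uniform on $B_p$. For $\boldsymbol\theta\in[0,\theta_0]^K$, define
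$$V_{\boldsymbol\theta}(x)=h\big(Q_{\theta_p}(s)^{1/d}-s^{1/d}\big)\frac{x-z_p}{|x-z_p|}\quad\text{on }B_p,$$
and $V_{\boldsymbol\theta}=0$ elsewhere. This is a smooth gradient field, with $\|V_{\boldsymbol\theta}\|\lesssim h(\max_p\theta_p+1/\omega)$.

The Jacobian of $\mathrm{Id}+V_{\boldsymbol\theta}$ has eigenvalues $(Q/s)^{1/d}$ and $Q'(Q/s)^{1/d-1}$, where $Q=Q_{\theta_p}$. So $\mathrm{Id}+V_{\boldsymbol\theta}\in\mathcal T$ if $\theta_0$ is small.

The map $H$ acts on the observations as a known bijection. After undoing it, a point drawn from $(\mathrm{Id}+V_{\boldsymbol\theta})_\#\rho$ has density
$$1+\theta_pG'(s)\ \text{ on }B_p,\qquad1\ \text{ elsewhere in }\Omega.\tag{8}$$

### B.2. Probability model

Write $\varepsilon=\varepsilon_{n,m}(t)$, so that $m^{-1}\le\varepsilon^2\le m^{-2/d}$. Let $k\ge1$ be the smallest integer with $\psi(k)\ge\varepsilon^2/2$. Then $k\le n\wedge m$, and (1) gives $t_{k'}\ge\varepsilon^2/2$ for all $k'<k$. At least one of the following holds:
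$$\text{(I)}\quad k^{1-2/d}/m\ge\varepsilon^2/4,\qquad\qquad\text{(II)}\quad(k/nm)^{2/d}\ge\varepsilon^2/4.$$
In case (I), let $K=k$. In case (II), let $K=\lceil\varepsilon^{-d}\rceil$, so that $K\gtrsim m\vee(nm/k)$. In both cases set $\omega=\infty$ and
$$\vartheta=c\,\varepsilon K^{1/d}\le2c,$$
where $c>0$ is a small constant.

In case (I), each measure has map $\mathrm{Id}+V_{\boldsymbol\theta}$, with its own $\boldsymbol\theta$ uniform on $\{0,\vartheta\}^K$. We regard each measure as having its own *type*. In case (II), we put a prior on populations. We draw $k$ independent vectors from the same law, one per type, and each measure chooses its type uniformly.

Every resulting population has covariance of rank at most $k$ and trace $O(h^2\vartheta^2)=O(c^2\varepsilon^2)$. For small $c$, it belongs to $\mathcal D(t)$.

### B.3. Conclusion of the proof

We use Assouad's argument (Tsybakov, 2009). Fix a measure $i$ and a ball $B_p$. Reveal all types, and all coefficients except the $p$-th coefficient of the type of $i$.

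Let $M$ be the number of observations of this type. In case (I), $M=m$. In case (II), $\mathbb EM=m(1+(n-1)/k)\le2nm/k$. By (8), the Kullback–Leibler divergence between the two remaining hypotheses is $O(M\vartheta^2/K)$, and its expectation is $O(c^2)$ in both cases. For small $c$, Pinsker's inequality shows that every test errs with probability at least $1/4$.

Since $Q_\vartheta(s)=s-\vartheta$ on $[2/5,3/5]$, the two candidates for $T_i$ have squared $L^2(B_p)$ distance $\gtrsim h^2\vartheta^2/K\asymp c^2\varepsilon^2/K$. The Bayes risk on $B_p$ is therefore $\gtrsim c^2\varepsilon^2/K$. Summing over $p$ and averaging over $i$ concludes the proof. ∎

## Appendix C. Proof of Theorem 3.3

### C.1. Upper bounds

Write $\Sigma^n=\mathbf T\Gamma\mathbf T^*$, where $\Gamma$ is the centering projector of $\mathbb R^n$, and similarly for $\hat\Sigma$. Since $\mathcal T$ is bounded,
$$\|\hat\Sigma-\Sigma^n\|_{\rm HS}\lesssim\|\hat{\mathbf T}-\mathbf T\|_{\rm HS},\qquad\mathbb E\|\Sigma^n-\Sigma\|_{\rm HS}^2\lesssim n^{-1}.\tag{9}$$
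Thus $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\lesssim n^{-1}+\varepsilon^2$.

Let $P=P_{\le q}$, let $\lambda_p=\lambda_p(\Sigma)$, and let $P'$ be a leading rank-$q$ projector of another covariance operator $\Sigma'$. We use the standard inequalities
$$\tfrac12(\lambda_q-\lambda_{q+1})\|P-P'\|_{\rm HS}^2\le\langle\Sigma,P-P'\rangle_{\rm HS}\le\|\Sigma-\Sigma'\|_{\rm HS}\|P-P'\|_{\rm HS}.\tag{10}$$
The first holds for every orthogonal projector $P'$ of rank $q$ (Reiß and Wahl, 2020). The second follows from $\langle\Sigma',P-P'\rangle_{\rm HS}\le0$. Together with $\|P-P'\|_{\rm HS}\le\sqrt{2q}$, they give both bounds on the excess risk.

### C.2. Two priors with matching moments

Return to Section B.1. Given $L\ge1$ and $0<\vartheta\le\theta_0$, set $\omega=\pi L/\vartheta$. For $\iota\in\{0,1\}$, let $\Lambda_\iota$ be the law of $\pi N/\omega$, where $N$ is $\mathrm{Binomial}(L,1/2)$ conditioned to have parity $\iota$.

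Both laws are supported on $[0,\vartheta]$. Their moments of order less than $L$ agree, because $\sum_N(-1)^N\binom LNN^\ell=0$ for $\ell<L$. The next two lemmas are proved in Section C.5.

**Lemma C.1.** *For $\omega$ large enough, there are $\delta\asymp h\vartheta/L$ and $w\in\mathcal H$, supported on the balls with $\|w\|\le1$, such that $(-1)^\iota\langle V_{\boldsymbol\theta},w\rangle\ge\delta$ for all $\boldsymbol\theta$ in the support of $\Lambda_\iota^{\otimes K}$.*

**Lemma C.2.** *Draw $\boldsymbol\theta\sim\Lambda_\iota^{\otimes K}$, and then $M$ independent points from $(\mathrm{Id}+V_{\boldsymbol\theta})_\#\rho$. The total variation distance between their joint laws for $\iota=0$ and $\iota=1$ is at most*
$$K\Big(\frac{CM\vartheta^2}{KL}\Big)^{L/2}.$$

### C.3. Probability model

From now on, constants may also depend on $q$ and $A$, and $m$ is large. Let $L=\lceil\log m/(2Ad)\rceil$. Then $t_{2L}\ge e^{-2A}m^{-1/d}\ge\varepsilon^2$.

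Replace the integer $k$ of Section B.2 by $k\vee2L$. We still have $t_{k'}\ge\varepsilon^2/2$ for $k'<k$, one of (I) and (II) still holds, and $2q\le k\le m$. Set $\vartheta=c\varepsilon K^{1/d}\le2c$, with $K$ as follows.

- In case (I), $K=\lfloor k/2L\rfloor$. Each measure draws its own $\boldsymbol\theta\sim\Lambda_\iota^{\otimes K}$.
- In case (II), $K=\lceil\varepsilon^{-d}\rceil$. The population has $\lfloor k/2\rfloor$ equally likely types, whose vectors are drawn independently from $\Lambda_\iota^{\otimes K}$.

Within a given population, the field $V=V_{\boldsymbol\theta}$ lies in a space of dimension at most $k/2$. In case (I), this is because it takes at most $L$ values on each ball. Also $\|V\|\lesssim c\varepsilon$.

Fix orthonormal fields $e_1,\dots,e_{q+1}$ which are gradients of smooth functions compactly supported in the interior of $\Omega\cap\{x_1>1/2\}$. Let $\zeta_1,\dots,\zeta_q$ be independent fair bits, independent of $V$, and set
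$$T_\mu=\mathrm{Id}+b_0\sum_{p\le q}\zeta_pe_p+\zeta_1V.\tag{11}$$
Choose $b_0>0$ such that $(q+1)b_0^2\le e^{-Aq}$ and $\mathrm{Id}+b_0\sum_{p\le q+1}x_pe_p\in\mathcal T$ for all $x\in[0,1]^{q+1}$. Then $T_\mu\in\mathcal T$, since $V$ and the $e_p$ have disjoint supports. Put $\gamma=b_0^2/8$.

Writing $\bar V$ for the population mean of $V$, we have
$$\Sigma=\Sigma_0+\tfrac12\operatorname{Cov}(V),\qquad\Sigma_0=\tfrac14(b_0e_1+\bar V)^{\otimes2}+\tfrac{b_0^2}4\sum_{2\le p\le q}e_p^{\otimes2}.\tag{12}$$
For large $m$, the gap after $\lambda_q$ is at least $\gamma$. We check the tail sums after index $k'$ in three ranges.

- For $k'<q$, the tail is at most $\operatorname{Tr}\Sigma\le e^{-Aq}\le t_{k'}$.
- For $q\le k'<k$, it is at most $\operatorname{Tr}\operatorname{Cov}(V)\le\varepsilon^2/2\le t_{k'}$, if $c$ is small.
- For $k'\ge k$, it vanishes, since the rank is at most $q+k/2\le k$.

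All these populations therefore belong to $\mathcal D_{q,\gamma}(t)$.

### C.4. Conclusion of the proof

*The hypotheses cannot be distinguished.* Reveal the types and the bits, whose law does not depend on $\iota$. Measures with $\zeta_1=0$ carry no information about $\iota$. Samples from the others are known transformations of samples from $(\mathrm{Id}+V)_\#\rho$. Different types are independent.

Let $M$ be the number of observations of a given type. In case (I),
$$M\vartheta^2/K\le4c^2(k/K)^{1-2/d}\le16c^2L.$$
In case (II), Chernoff's bound shows that, with probability at least $1-1/m$, every type is carried by $O(n/k+\log m)$ measures. Since $K\gtrsim m\vee(nm/k)$, we again have $M\vartheta^2/K\lesssim c^2L$.

By Lemma C.2, the two mixture laws of the data are within total variation distance $1/m+nK(Cc)^L$. As $nK\le2m^{A+d/2}$, this is at most $1/2$ once $c$ is fixed small enough.

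*The targets are separated.* Lemma C.1 applies with $\delta\asymp\varepsilon/\log m$. Each $e_p$ is orthogonal to $V$ and $w$. By (12), and by (10) applied to $\Sigma$ and $\Sigma_0$,
$$\langle\Sigma e_1,w\rangle=\frac{b_0}4\langle\bar V,w\rangle,\qquad\langle P_{\le q}e_1,w\rangle=\frac{b_0\langle\bar V,w\rangle}{b_0^2+\|\bar V\|^2}+O(\varepsilon^2).\tag{13}$$
Since $\varepsilon\le m^{-1/d}$, we have $\varepsilon^2=o(\delta)$. Both quantities thus have sign $(-1)^\iota$ and modulus $\gtrsim\delta$.

The sign of $\langle\tilde\Sigma e_1,w\rangle$ is a test of $\iota$, so it errs with average probability at least $1/4$. On that event, $\|\tilde\Sigma-\Sigma\|_{\rm HS}\gtrsim\delta$. The same argument applies to $\tilde P$, and (10) then gives an excess risk $\gtrsim\delta^2$.

*The term in $n$.* Take
$$T_\mu=\mathrm{Id}+b_0\sum_{p\le q}\zeta_pe_p+\tfrac{b_0}2\zeta_{q+1}e_{q+1},$$
where the fair bits are independent, except that $\operatorname{Cov}(\zeta_1,\zeta_{q+1})=\pm c/\sqrt n$. Both populations belong to $\mathcal D_{q,\gamma}(t)$. Even if the bits are observed, the divergence between the two experiments is $O(c^2)$.

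Diagonalizing a $2\times2$ block shows that $\langle\Sigma e_1,e_{q+1}\rangle$ and $\langle P_{\le q}e_1,e_{q+1}\rangle$ have the chosen sign and modulus $\asymp n^{-1/2}$. The same testing argument gives the terms $n^{-1/2}$ and $n^{-1}$. ∎

### C.5. Proofs of Lemmas C.1 and C.2

*Proof of Lemma C.1.* Fix a nonzero $\chi\in C_c^\infty((2/5,3/5))$ with $0\le\chi\le1$. On $B_p$, put $w(x)=\chi(s)\sin(\omega s)(x-z_p)/|x-z_p|$. For $\theta$ in the support of $\Lambda_\iota$ and $s$ in that of $\chi$,
$$Q_\theta(s)=s-\theta+(-1)^\iota\theta_0\omega^{-1}\sin(\omega s).$$
Expand the power $1/d$ to first order around $s-\theta$. The smooth term $(s-\theta)^{1/d}-s^{1/d}$ contributes $O(\omega^{-2})$ after two integrations by parts. Hence
$$\int_0^1\big(Q_\theta^{1/d}-s^{1/d}\big)\chi\sin(\omega s)\,ds=\frac{(-1)^\iota\theta_0}{d\,\omega}\int(s-\theta)^{1/d-1}\chi\sin^2(\omega s)\,ds+O(\omega^{-2}).$$
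The last integral is bounded below for large $\omega$. The balls have total volume $\asymp1$, so $(-1)^\iota\langle V_{\boldsymbol\theta},w\rangle\gtrsim h/\omega$. ∎

*Proof of Lemma C.2.* Work with the densities (8). Condition on which ball, if any, contains each point; the law of this assignment does not depend on $\boldsymbol\theta$. The balls are then independent, and only the radial coordinates are informative.

In a ball containing $N$ points, these coordinates have density
$$f_\iota=\int\prod_{l\le N}\big(1+\theta G'(s_l)\big)\,d\Lambda_\iota(\theta)\quad\text{on }[0,1]^N.$$
Since $\int G'=0$, products of the $G'(s_l)$ over distinct index sets are orthogonal. The moments of order less than $L$ cancel, so
$$\|f_0-f_1\|_{L^1}^2\le\|f_0-f_1\|_{L^2}^2\le\sum_{\ell\ge L}\binom N\ell\big(\|G'\|_{L^2}\vartheta\big)^{2\ell}.$$
Each ball has mass at most $1/K$. For $\ell\ge L$, this gives $\mathbb E\binom N\ell\le(M/K)^\ell/\ell!\le(eM/KL)^\ell$.

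Let $x=e\|G'\|_{L^2}^2M\vartheta^2/(KL)$. If $x\le1/2$, the expected total variation distance in one ball is at most $x^{L/2}$. In all cases it is at most $(2x)^{L/2}$. Summing over the balls concludes. ∎

## Appendix D. Proof of Theorem 3.4

Use (11) with $q=1$, $K=m$, $L=\lceil\log m\rceil$, a small constant $\vartheta$, and a single vector $\boldsymbol\theta\sim\Lambda_\iota^{\otimes K}$ shared by the whole population. Then $\Sigma=\frac14(b_0e_1+V_{\boldsymbol\theta})^{\otimes2}$, so the population belongs to $\mathcal D_{1,\gamma}(0)$. Moreover $\|V_{\boldsymbol\theta}\|\lesssim m^{-1/d}$, and Lemma C.1 holds with $\delta\asymp m^{-1/d}/\log m$. Let $\mathbb E_\iota$ denote expectation over both $\boldsymbol\theta$ and the data.

Apply Lemma C.2 with $M\le2m$. For small $\vartheta$, the joint laws of the samples of any two measures, under $\iota=0$ and $\iota=1$, are within total variation distance $1/m$. Since
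$$\tilde\Sigma=\frac1{2n^2}\sum_{i,i'}(\tilde T_i-\tilde T_{i'})^{\otimes2}$$
and each term is bounded, we obtain
$$\big|\mathbb E_0\langle\tilde\Sigma e_1,w\rangle-\mathbb E_1\langle\tilde\Sigma e_1,w\rangle\big|\lesssim1/m.\tag{14}$$
By the first identity in (13), the corresponding difference for $\Sigma$ is at least $b_0\delta/2$. Hence $\max_\iota\mathbb E_\iota\|\tilde\Sigma-\Sigma\|_{\rm HS}\gtrsim\delta$, which is the first claim.

Now let $\tilde T_i$ be the plug-in map. Our measures are supported on $\Omega$, with smooth potentials satisfying the curvature bounds. For $d\ge5$, Corollary 7 of Manole et al. (2024) then gives $\mathbb E\|\tilde T_i-T_i\|^2\lesssim m^{-2/d}$. Put $\Sigma_*=\frac{b_0^2}4e_1^{\otimes2}$. The bounds (9), applied to the $\tilde T_i$, and the condition $n\ge m^{2/d}$ yield $\mathbb E_\iota\|\tilde\Sigma-\Sigma_*\|_{\rm HS}^2\lesssim m^{-2/d}$.

Since $w\perp e_1$, the first-order expansion of the simple leading projector at $\Sigma_*$ reads
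$$\langle\tilde Pe_1,w\rangle=4b_0^{-2}\langle\tilde\Sigma e_1,w\rangle+O\big(\|\tilde\Sigma-\Sigma_*\|_{\rm HS}^2\big).$$
This holds near $\Sigma_*$ by analyticity, and elsewhere because both inner products are bounded. With (14), it shows that the expectations of $\langle\tilde Pe_1,w\rangle$ under the two hypotheses differ by $O(m^{-2/d})=o(\delta)$.

On the other hand, the second identity in (13) holds here without remainder. The expectations of $\langle P_{\le1}e_1,w\rangle$ therefore differ by $\gtrsim\delta$. Thus $\max_\iota\mathbb E_\iota\|\tilde P-P_{\le1}\|_{\rm HS}\gtrsim\delta$. Jensen's inequality and (10) give an excess risk $\gtrsim\delta^2$. ∎
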